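# Cooperative donor-only norms are either invadable or equalizers under noisy and private assessment

Claude

*Autonomous unpublished manuscript*

## Abstract

In indirect reciprocity, people help those of whom they think well. Some social norms, notably Simple Standing, have been found evolutionarily stable even when opinions are private and erroneous. These findings concern restricted sets of mutants. Here we admit mutants that notice how others have treated the recipient. We consider an infinite, stationary population using any finite mixture of norms that have finitely many reputation labels and reassess only the donor. We assume that verdicts are never unanimous and that old assessments are forgotten; the usual assessment errors guarantee both. If the population cooperates more than by accident, then either a finite-memory mutant with no better perception earns strictly more, or the population is an equalizer, in which payoffs do not depend on whom one judges good. Hence no such norm is strictly stable. Private noise is nevertheless compatible with stability. Suppose that all interactions are witnessed, action errors are possible, and the benefit exceeds a threshold that tends to the cost as errors vanish. We construct a norm, with unbounded and exactly kept records of noisy observations, under which reputation is spent by its holder as a recipient. It is strictly stable against all strategies and almost fully cooperative when errors are rare.

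## 1 Introduction

Helping a stranger is costly, and the stranger may never return the favor. Indirect reciprocity explains such help through third parties, who watch the donor and later reward those they approve of [1]. When everybody shares the same opinions, the "leading eight" norms make this arrangement stable [2], and exact stability conditions are known even with errors [3].

The problem is harder when each observer makes her own mistakes, because disagreements then spread [4]. Fujimoto and Ohtsuki [5] calculated the resulting distribution of reputations and showed that Simple Standing (SS) can resist the other fifteen second-order norms. They later tested the leading eight against unconditional cooperators and defectors [6]. Murase and Hilbe [7] traced such stability to correlation between opinions. They proved that cooperation is not evolutionarily stable when opinions are independent, whereas sufficiently correlated opinions can protect a norm against other action rules. Graded reputations also improve stability in simulations [8], and Generous Scoring is a Nash equilibrium, though not a strict one [9].

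The third-party observers in these studies follow one convention: an interaction changes their opinion of the donor and never of the recipient. Norms that reassess recipients have been analyzed under public assessment [10, 11]. Under private assessment, however, the convention discards useful information. Each donation reveals something about the donor's opinion of the recipient, and the next donor will be judged by just such opinions. Krellner and Han [12] showed that agents benefit from acting on others' opinions when they can consult them. We assume no such consultation, only attention to actions that everybody already sees.

Our main result is that this attention removes strict stability throughout the donor-only framework, under two assumptions that ordinary assessment errors satisfy. The argument is a conditional form of the one in [7]. Opinions are correlated, but they are independent *given the recipient's reputation*. A mutant who has watched several donors meet the same recipient can therefore reproduce the residents' behavior without using her own opinion. She can then use that opinion to improve on them, unless there is nothing to gain from any opinion at all.

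We first describe the model and a payoff formula for arbitrary mutants. We then state the invasion theorem and apply it to the norms of [5, 6, 9]. Finally, we give a norm outside the donor-only framework that resists every mutant. All proofs are in the Supplementary Material.

## Model

We use the donation game of [5] in an infinite population, specified precisely in Section S1. Each individual becomes a donor at rate 1 and meets a random recipient. Cooperation ($a=1$) costs the donor $c>0$ and gives the recipient $b>c$. Defection ($a=0$) has no effect. Unless stated otherwise, everybody witnesses every interaction and knows who meets whom and when.

There are three kinds of error, each with probability below $1/2$ and possibly zero. An intended action is reversed with probability $e_1$. An observer records a wrong assessment with probability $e_2$. An observer misperceives the action with probability $e_3$. Different observers err independently.

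A **donor-only norm** has three parts, each of which may be stochastic.

1. *Assessment rule.* Each observer holds a label from a finite set for each individual. After an interaction she updates the donor's label, using the old labels of both participants and the perceived action. Assessment errors are part of this rule.
2. *Verdict.* A donor who holds label $s$ of the recipient judges him good ($r=1$) with probability $\varphi(s)$, and bad ($r=0$) otherwise.
3. *Action rule.* The intended action depends on $r$ and on a self-state $z$ from a finite set. The next self-state depends on $z$, $r$ and $a$.

The *discriminator* action rule has a single self-state and intends $a=r$. An assessment rule is *second-order* if it ignores the donor's old label. The class contains the sixteen norms of [5], the leading eight with their self-images, their graded versions [8], and Generous Scoring.

The residents use finitely many such norms $\theta$, with frequencies $x_\theta>0$, and are in a stationary state. An individual's **reputation** $X$ is the distribution of the labels that observers hold of him. His **goodness** $g_\theta(X)$ is the probability that a user of $\theta$ judges him good. Averaging over self-states, such a user helps him with probability

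$$h_\theta(X)=\alpha_\theta+\beta_\theta\, g_\theta(X) \tag{1}$$

for constants $\alpha_\theta,\beta_\theta$. We call $\theta$ **discriminating** if $\beta_\theta\neq0$ and $\varphi_\theta$ is not constant. We make two assumptions.

- **(N) No unanimity.** For each discriminating $\theta$, almost every resident has $0<g_\theta(X)<1$.
- **(F) Forgetting.** For each $\theta$, the finite Markov chain formed by a $\theta$-user's self-state and one observer's label of her has a single recurrent class, which is aperiodic.

Both hold whenever assessment errors can produce every label and every self-state, as in [5, 6]. They can also hold with perception errors alone, as they do for SS.

Mutants are rare, and payoffs are long-run averages per donation. A mutant **invades** if it earns strictly more than the residents' mean. A norm is **strictly stable** if every mutant that departs from its behavior with positive long-run frequency earns strictly less.

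An **eavesdropper** is a mutant who forms one label per resident norm, with the residents' errors, and also writes one-bit notes of the actions she sees. Each note is wrong independently with a fixed probability $e_4\in[e_3,1/2)$ and is then stored unchanged. She keeps a bounded number of notes and old labels per individual. She never sees anybody's opinion, norm or payoff.

## Analysis of mutant payoffs

Consider a mutant who uses the action rule of a resident norm $\theta$ but chooses her verdicts freely. Let $\mu$ be her reputation, $z$ her self-state and $X$ the recipient's reputation. Section S2 defines the long-run advantage $A(\mu,z,X)$ of a good verdict over a bad one, and shows that

$$u_{\rm M}-u_\theta=\text{long-run average of }\ \mathrm E\big[(r-g_\theta(X))\,A(\mu,z,X)\big]. \tag{2}$$

The advantage is affine in $X$. This generalizes the fact that the C-map and D-map of [5] are affine.

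The mechanism of invasion is easiest to see for second-order discriminators, where $A$ depends only on $X$ and $A(X)=\sum_sX(s)A(s)$. The eavesdropper's own label $\sigma$ of the recipient is a draw from $X$, so $A(\sigma)$ is an unbiased estimate of $A(X)$. With probability $2^{-k}$, the recipient has met at least $k$ donors since he last donated. Their actions give her an estimate $\hat g$ of his goodness $g$. On these occasions she judges him good with probability

$$\hat g+\lambda\,\hat g(1-\hat g)A(\sigma),$$

where $\lambda>0$ is small. At other times she behaves as a resident. As $k$ grows, her gain per occasion tends to

$$\lambda\,\mathrm E\big[g(1-g)A(X)^2\big]. \tag{3}$$

By (N), this is positive unless $A$ vanishes almost surely.

The general case needs two further steps. In a mixture, the eavesdropper must recognize which donors to listen to. Under higher-order norms, the advantage depends on her own reputation, which she cannot see. Sections S3 and S4 resolve both with finite memory.

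## Invasion of donor-only norms

**Theorem 1.** *Let an infinite population using finitely many donor-only norms be in a stationary state that satisfies (N) and (F) and has a cooperation rate above $e_1$. Then at least one of the following holds.*

*(a) The population is invaded by an unconditional defector (ALLD), by a copy of its best resident norm, or by a finite-memory eavesdropper. Any note error $e_4\in[e_3,1/2)$ is allowed.*

*(b) The population is an equalizer. That is, all resident norms earn the same payoff $u$, at least one is discriminating, and every mutant using the action rule of a discriminating resident earns exactly $u$, however it chooses its verdicts.*

*The same holds if each observer witnesses each interaction independently with probability $q>0$, provided the eavesdropper also has a timer.*

Neither case permits strict stability. For discriminators, case (b) says that all strategies, including ALLD, earn the resident payoff. It is also exceptional.

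**Corollary 1.** *In Theorem 1, fix the norms, frequencies, error rates and stationary state. Suppose that, under the action rule of some discriminating resident, always judging good and always judging bad give different cooperation rates. Then (a) holds for all values of $b/c$ with at most one exception. With assessment errors as in [5, 6], this applies to every discriminator with a nonconstant verdict and to each of the leading eight.*

**Failure of Simple Standing and Shunning:** Apart from the norm that calls everybody bad, the norms found stable in [5] are SS and Shunning (SH). Neither has an exceptional value of $b/c$. Their failure also does not require the mutant to escape the error that [5] places on every verdict.

**Proposition 1.** *Consider the model of [5], with $e_1=e_3=0$ and $0<e_2<1/2$, and let $e_4=e_2$.*

*(i) For all $b>c$, both SS and SH are invaded by an eavesdropper, even if every verdict she bases on her notes is reversed with probability $e_2$.*

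*(ii) Let a mutant assess as SS does, but also help anybody whom she has noted being helped since that person last donated. She needs one extra bit per individual. For fixed $b>c$, her advantage over SS as $e_2\to0$ is*

$$\tfrac12(b-c)\,e_2+O(e_2^2).$$

For comparison, the advantage of SS over unconditional cooperators is $(2c-b)e_2+O(e_2^2)$. Selection for the extra bit is thus of the same order as the selection that protects SS from them.

**Failure of second-order equalizers:** In case (b), rare defectors are neutral among discriminators. For second-order norms they gain as soon as their frequency is positive, because they dilute the reward for helping.

**Proposition 2.** *Suppose that case (b) holds, $q=1$, and all residents are discriminators with second-order assessment. Turn a random fraction $\delta\in(0,1)$ of them into ALLD. In any stationary state to which reputations then converge, ALLD exceeds the residents' mean payoff by $\delta c(\bar a-e_1)$, where $\bar a$ is the residents' cooperation rate in that state.*

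With assessment errors, $\bar a>e_1$. Thus every mixture of the sixteen norms of [5] is either invaded or outperformed by ALLD at positive frequencies.

## Conditions for stability against all mutants

An eavesdropper succeeds because many donors act on the same reputation, and each reveals something about it. This suggests a norm under which each deed is answered at most once.

In the **relay norm**, an observer's label of an individual is a stack of his unanswered deeds. When he is a recipient, the top entry determines how he is treated. The entry is then removed from his stack, extended by the new action, and placed on the donor's stack.

The donor's response is nearly that of Generous Scoring [9], tuned so that helping exactly repays its cost. A small additional term breaks the tie in favor of the prescribed action at every private history. We construct this term by the method of Crémer and McLean [13], which is closely related to peer prediction [14]. The donor who applies the term is in turn motivated by the next one.

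**Theorem 2.** *Suppose that all interactions are witnessed, $0<e_1<1/2$ and $0\le e_3<1/2$, and observers store their perceptions and the times of interactions without further error. Suppose also that*

$$b(1-2e_1)(1-2e_3)>c.$$

*For every $\varepsilon>0$ there is a relay norm, with records of unbounded length, that has the following properties in an infinite population.*

*(i) At every private history, its prescribed action is the unique best action. It is strictly stable against all strategies with the same observations, whatever their memory.*

*(ii) Its defection rate is at most $\dfrac{b}{b-c}(e_1+e_3)+\varepsilon$.*

No relation between $e_1$ and $e_3$ is needed. In particular, private misperceptions may be far more common than real mistakes.

## Discussion

We asked whether cooperation under noisy and private assessment stays stable when mutants may use everything they see. For finite donor-only norms satisfying (N) and (F), it is never strictly stable. Adding labels, using the donor's previous reputation, randomizing assessments and mixing norms all leave this conclusion unchanged. There is no conflict with the calculations of [5, 6, 7], which concern smaller sets of mutants.

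The result qualifies the role of correlated opinions. Correlation makes one's own opinion a useful guide to the opinions of others [7], but their actions can be a better guide. The relay norm avoids this problem, since nobody has yet acted on the deed that the current donor is to answer. Its entries circulate somewhat like money in the theory of money as memory [15]. Related obstacles to strict incentives are known for repeated games with private monitoring [16, 17] and for chains of transfers between generations [18].

Several limits should be stated. We work directly in the infinite population and charge nothing for memory. The advantage in Theorem 1 can be very small, although Proposition 1 shows that it need not be. Invasion does not by itself imply that cooperation collapses. For higher-order equalizers we prove neutrality of rare mutants, but do not determine selection at positive mutant frequencies.

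The relay norm is an existence result. It is tuned to the parameters and its margins are not uniform over histories. Besides reassessing recipients, it uses a clock and unbounded records. We do not know whether a finite norm that reassesses recipients can resist all mutants, or whether Theorem 2 extends to $e_1=0$.

In summary, under ordinary assessment errors, no refinement of a finite rule for judging donors makes cooperation strictly stable. Stability against all mutants is possible, under the conditions of Theorem 2, with a norm that also tracks what people receive.

---

# Supplementary Material

## S1 Stationary state of an infinite population

The infinite population is defined by the usual independence properties.

- Each individual's donations and receipts (turns as a recipient) are independent Poisson processes of rate 1.
- The partners she meets are distinct, independent samples from the resident population, with independent histories.
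- Under donor-only norms, given the reputations of the individuals concerned, the labels that different observers hold of them are independent draws from those reputations.

To treat a mixture, let every observer compute a label under each resident norm, from the same perceptions but with independent assessment errors. A user of $\theta$ consults only coordinate $\theta$, so this changes nobody's behavior. From now on a label means this vector, including in (F), and $S$ is the finite set of labels.

Reputations are probability row vectors on $S$, and we identify a label with the point mass at it. Put

$$g_\theta(X)=\sum_sX(s)\varphi_\theta(s),\qquad h=\sum_\theta x_\theta h_\theta .$$

Let $K_a(\tilde s\mid s,s')$ be the probability that an observer holding labels $s$ of the donor and $s'$ of the recipient gives the donor label $\tilde s$ after the realized action $a$. It includes perception errors, assessment errors and missed observations. A donor with reputation $\mu$ who takes action $a$ toward reputation $X$ acquires the reputation

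$$\mu M_a(X),\qquad M_a(X)(s,\tilde s)=\sum_{s'}X(s')K_a(\tilde s\mid s,s'). \tag{S1}$$

Let $P_\theta(a,\tilde z\mid z,r)$ be the law of the realized action and the next self-state. A **stationary state** is a family of laws $\Phi_\theta$ of $(\mu,z)$, each reproduced by one donation. In that donation, $X$ is drawn independently from the reputation marginal $\Phi$ of $\sum_\theta x_\theta\Phi_\theta$, and $r=1$ with probability $g_\theta(X)$. An individual's reputation is independent of the times of his own donations and receipts.

Vector labels lose no stationary states. Given one for the separate labels, the families of laws that project onto it form a nonempty compact convex set. The update maps this set continuously into itself, so the Schauder–Tychonoff theorem gives a fixed point.

Write $g^1_\theta=g_\theta$ and $g^0_\theta=1-g_\theta$. The chain in (F) has transition matrix

$$\bar P_\theta\big((s,z),(\tilde s,\tilde z)\big)=\mathrm E_X\sum_{r,a}g_\theta^r(X)\,P_\theta(a,\tilde z\mid z,r)\,M_a(X)(s,\tilde s). \tag{S2}$$

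By stationarity, $\bar w(s,z)=\mathrm E_{\Phi_\theta}[\mu(s)\mathbf 1\{\text{self-state}=z\}]$ is invariant. By (F), every row of $\bar P_\theta^n$ converges geometrically to $\bar w$.

If assessment errors can produce every label and self-state, all entries of $\bar P_\theta$ and of every reputation are positive. This gives (F) and (N). For SS with perception errors alone, each assessment is good with probability at least $e_3$. It is then bad with probability at least $e_3^2$, so both assumptions hold again.

## S2 Calculation of the mutant's payoff

Fix $\theta$ and omit it from $g_\theta$, $P_\theta$ and $\bar P_\theta$. On average there is one receipt between consecutive donations. The resident payoff is therefore $u=\sum_{s,z}\bar w(s,z)R(s,z)$, where

$$R(s,z)=b\,h(s)-c\,\mathrm E[a\mid z].$$

By (F), the series $v=\sum_{n\ge0}(\bar P^nR-u)$ converges, and $v+u=R+\bar Pv$. Define

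$$V(\mu,z)=\sum_s\mu(s)v(s,z),$$

$$Q_r(\mu,z,X)=\sum_{a,\tilde z}P(a,\tilde z\mid z,r)\big[-ca+V(\mu M_a(X),\tilde z)\big],\qquad A=Q_1-Q_0 .$$

The function $A$ is bounded and is separately affine in $\mu$ and $X$. Averaging the equation for $v$ over $\mu$ gives

$$V(\mu,z)+u=b\,h(\mu)+\mathrm E_X\big[Q_0(\mu,z,X)+g(X)A(\mu,z,X)\big]. \tag{S3}$$

A mutant starts from $(\mu_1,z_1)\sim\Phi_\theta$ and has no information about $\mu_1$ beyond $z_1$ at that time. In round $t$ she meets a recipient with reputation $X_t\sim\Phi$, independent of her past. She chooses a verdict $r_t$ and follows $P$.

The following is the standard comparison identity for Markov decision processes [19].

**Lemma 1.** *For every way of choosing verdicts,*

$$\sum_{t=1}^T\mathrm E[b\,h(\mu_t)-ca_t-u]=\sum_{t=1}^T\mathrm E\big[(r_t-g(X_t))A(\mu_t,z_t,X_t)\big]+O(1).$$

*Proof.* Write $V_t=V(\mu_t,z_t)$, and evaluate $Q_0$ and $A$ at $(\mu_t,z_t,X_t)$. By definition,

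$$\mathrm E[-ca_t+V_{t+1}]=\mathrm E[Q_0+r_tA].$$

Since $X_t$ is independent of $(\mu_t,z_t)$, equation (S3) gives

$$\mathrm E[V_t+u-b\,h(\mu_t)]=\mathrm E[Q_0+g(X_t)A].$$

Subtract and sum over $t$. The bounded terms $V_t$ telescope. ∎

When the mutant forms her verdict as a resident does, it has conditional mean $g(X_t)$, and the round contributes zero.

## S3 Estimation of goodness by eavesdropping

**Lemma 2.** *Let $\theta$ be discriminating and $\varepsilon>0$. There is a finite-memory procedure, called the poll, with the following properties. At each donation it is available with a probability $p_*>0$, independently of the recipient's reputation $X$ and of the eavesdropper's label of him. Conditional on availability, it returns $\hat g\in[0,1]$ with $\mathrm E|\hat g-g_\theta(X)|\le\varepsilon$. If $q<1$, it also uses a timer.*

*Proof.* For a note $y\in\{0,1\}$, put $\hat y=(y-e_4)/(1-2e_4)$. This variable is bounded, and its conditional mean is the realized action. First let $q=1$.

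**Recognizing donors:** Let $H(X)=(h_\xi(X))_\xi$ list the helping probabilities of all resident norms. For each individual, the eavesdropper stores the pairs $(y,\sigma)$ from his last $n_0$ donations, where $\sigma$ was her own label of his recipient. His *signature* is the average of $\hat yH(\sigma)$ over these donations.

Given the recipient's reputation, $\sigma$ is independent of the donor's action. The donor's self-state chain is ergodic by (F). Hence, as $n_0\to\infty$, the signature of a $\xi$-user converges in probability to

$$\nu_\xi=\mathrm E[h_\xi(X)H(X)].$$

If $\nu_\xi=\nu_\theta$, subtracting coordinates $\xi$ and $\theta$ of this equality gives $\mathrm E[(h_\xi-h_\theta)^2]=0$. Thus $h_\xi=h_\theta$ almost surely.

Let $I=1$ if the signature is strictly closer to $\nu_\theta$ than to every $\nu_\xi\neq\nu_\theta$, and $I=0$ otherwise. Let $I^*$ indicate that the individual's norm satisfies $\nu_\xi=\nu_\theta$, and put $x^*=\mathrm EI^*>0$. Then $\Pr(I\neq I^*)\to0$ as $n_0\to\infty$.

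**Polling:** For each individual, the eavesdropper stores the pairs $(y_l,I_l)$ of the first $k$ donors he has met since his last donation. Looking backward, each of his interactions is a receipt with probability $1/2$. The list is therefore full with probability $p_*=2^{-k}$, independently of his reputation and labels.

Given $X$, the variables $\hat y_lI_l^*$ are independent and bounded, with mean $x^*h_\theta(X)$. Consequently, for a constant $C$ independent of $k$ and $n_0$,

$$\hat h=\frac1{kx^*}\sum_{l=1}^k\hat y_lI_l\quad\text{satisfies}\quad \mathrm E|\hat h-h_\theta(X)|\le C\big(k^{-1/2}+\Pr(I\ne I^*)\big).$$

Let $\hat g$ be the point of $[0,1]$ nearest to $(\hat h-\alpha_\theta)/\beta_\theta$. By (1), large $n_0$ and $k$ give the claim.

**Partial observation:** If $q<1$, form signatures from the last $n_0$ witnessed donations. They have the same limits, because witnessing is independent of actions. Call the poll available if at least $k$ receipts of the recipient were witnessed in the last $\tau$ time units, and use the latest $k$.

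This event has positive probability and is independent of his donation times, reputation and labels. With probability at least $1-\tau$ he has not donated in that interval, and the previous estimate applies. The error bound therefore increases by at most $\tau$, which we take small. ∎

## S4 Proof of Theorem 1 and Corollary 1

If the resident norms earn different payoffs, a copy of the best one invades. If no norm is discriminating, $h$ is constant on all reputations. ALLD then receives as much as the residents and cooperates only at rate $e_1$, so it invades.

We may thus assume that all residents earn $u$, and fix a discriminating $\theta$. It suffices to show that either an eavesdropper invades or every choice of verdicts under the action rule of $\theta$ earns $u$.

Let $m(z)=\mathrm E_{\Phi_\theta}[\mu\mid z]$, choosing any reputation if $z$ has probability zero. Put

$$A_t=A\big(m(z_1)M_{a_1}(X_1)\cdots M_{a_{t-1}}(X_{t-1}),\ z_t,\ X_t\big). \tag{S4}$$

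We distinguish cases by the behavior of $A_t$ when all verdicts are fair coin tosses.

**1. When some $A_t$ is nonzero with positive probability:** Let $n$ be the first such round. A *trial* consists of $n$ rounds, numbered from 1. The eavesdropper remembers $z_1$, her actions, and her labels $\sigma_1,\dots,\sigma_n$ of the recipients. In rounds $1,\dots,n-1$ she tosses fair coins. In round $n$ she computes

$$\psi=A\big(m(z_1)M_{a_1}(\sigma_1)\cdots M_{a_{n-1}}(\sigma_{n-1}),\ z_n,\ \sigma_n\big).$$

If the poll is unavailable, she acts as a resident. Otherwise she gives a good verdict with probability

$$\hat g+\hat g(1-\hat g)\,\psi/\bar A\ \in[0,1],\qquad \bar A=\max|A|>0 .$$

Suppose first that the trial starts from $\Phi_\theta$. Given $z_1$, the initial reputation $\mu_1$ is independent of all recipients, polls, verdicts and actions in the trial. Since $\mu_t$ is linear in $\mu_1$, we may replace $A(\mu_t,z_t,X_t)$ by $A_t$ in Lemma 1. The first $n-1$ rounds then contribute zero, by the choice of $n$.

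The labels $\sigma_t$ have not affected those rounds. Given $X_1,\dots,X_n$, $z_1,\dots,z_n$ and $a_1,\dots,a_{n-1}$, they are therefore independent with laws $X_t$. Expression (S4) is affine in each $X_t$, so the conditional mean of $\psi$ is $A_n$.

Write $g=g(X_n)$ and use $|\hat g(1-\hat g)-g(1-g)|\le|\hat g-g|$. The contribution of round $n$ is

$$\Gamma=p_*\,\mathrm E\Big[\Big(\hat g-g+\hat g(1-\hat g)\frac{\psi}{\bar A}\Big)A_n\Big]\ \ge\ p_*\Big(\frac{\mathrm E[g(1-g)A_n^2]}{\bar A}-2\bar A\varepsilon\Big). \tag{S5}$$

By (N), the expectation on the right is positive, and it does not depend on the poll. Fix $\varepsilon$ so small that $\Gamma>0$.

Now let the mutant alternate between $T_0$ rounds of resident behavior and one trial. The expected contribution of a trial is a fixed linear function of the vector

$$w(s,z)=\mathrm E[\mu(s)\mathbf 1\{\text{self-state}=z\}]$$

at its start. This function equals $\Gamma$ at $\bar w$. The resident rounds contribute zero and send any $w$ to $w\bar P^{T_0}$, which tends uniformly to $\bar w$.

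For large $T_0$, every trial therefore contributes at least $\Gamma/2$. By Lemma 1 the mutant earns at least $u+\Gamma/(2(T_0+n))$. Her memory is finite, so (a) holds.

**2. When $A_t=0$ almost surely for every $t$:** A general mutant may learn about her own reputation, for example from the help she receives. We therefore begin with verdicts that do not use such information.

Fix $t$, a starting self-state $z_1$ of positive probability, and a possible path of verdicts, actions and self-states. Under fair coins this path has positive probability and is independent of $X_1,\dots,X_t$. Hence (S4) vanishes along every possible path, for almost every sequence of recipients. Thus $A_t=0$ almost surely under *any* way of choosing verdicts.

It remains to pass from $m(z_1)$ to the true initial reputation. Define $B_t=A(\mu_t,z_t,X_t)$, again under fair coins with $(\mu_1,z_1)\sim\Phi_\theta$. If every $B_t$ vanishes almost surely, the same path argument shows that it vanishes under any choice of verdicts, even with full knowledge of all reputations. Lemma 1 then gives payoff $u$. We show that $B_t$ does vanish.

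Extend the individual's life backward as a stationary resident through rounds $1-j,\dots,0$, and put

$$\mu_1^{(j)}=m(z_{1-j})\,\Pi_j,\qquad \Pi_j=M_{a_{1-j}}(X_{1-j})\cdots M_{a_0}(X_0).$$

The true reputation is $\mu_1=\mu_{1-j}\Pi_j$. Let $\mathcal H$ consist of her entire past sequence of recipients' reputations, verdicts, actions and self-states. Then $\mu_1^{(j)}$ is the conditional mean of $\mu_1$ given the last $j$ rounds of $\mathcal H$. By martingale convergence, $\mu_1^{(j)}\to\mathrm E[\mu_1\mid\mathcal H]$ almost surely.

Resident behavior followed by fair coins is one way of choosing verdicts. So $B_t$ vanishes when $\mu_1$ is replaced by $\mu_1^{(j)}$, and hence when it is replaced by $\mathrm E[\mu_1\mid\mathcal H]$. Two conclusions follow.

- If the products $\Pi_j$ forget their initial vector, then $\mu_1=\mathrm E[\mu_1\mid\mathcal H]$ and $B_t=0$. This is so whenever assessment errors can produce every label, since all $M_a(X)$ then have entries bounded below. It is also so for second-order norms with $q=1$, whose matrices have equal rows.
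- Under (F) alone, consider verdicts chosen from any information about the recipients and the mutant's own verdicts, actions and self-states. They are independent of $\mu_1$ given $z_1$. Lemma 1 then holds with $A_t=0$ in place of $A(\mu_t,z_t,X_t)$, and the payoff is $u$.

The phrase "however it chooses its verdicts" in (b) therefore needs one restriction when only (F) is assumed. In that generality we have proved it for mutants who use everything they know about others and about their own conduct, but not the treatment they themselves receive or its consequences. This still includes constant verdicts and every eavesdropper constructed above, so the failure of strict stability is unaffected. With assessment errors that can produce every label, or with second-order norms and $q=1$, no restriction is needed. With this reading, if Case 2 holds for every discriminating $\theta$, then (b) holds. ∎

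**Proof of Corollary 1:** Let $(h_G,a_G)$ and $(h_B,a_B)$ be the long-run rates of receiving and giving help for the two constant verdicts. They exist as Cesàro limits of finite Markov chains and do not depend on $b$ or $c$. Case (b) requires

$$b(h_G-h_B)=c(a_G-a_B).$$

Since $a_G\ne a_B$, at most one ratio $b/c$ satisfies this equation.

For discriminators, $a_G-a_B=1-2e_1$. A user of a leading-eight norm always intends to help a good recipient. She intends to refuse a bad one whenever her self-image is good, which has positive frequency under assessment errors. Hence $a_G>a_B$. ∎

## S5 Calculations for second-order norms

Let $q=1$ and let all residents be second-order discriminators. Then $\mu M_a(X)$ does not depend on $\mu$. We write it as $T_aX$, where $T_a$ is linear. The rows of $\bar P$ are equal, so $v=bh+\text{constant}$ and

$$A(X)=(1-2e_1)\big[b\,h(T_1X)-b\,h(T_0X)-c\big]. \tag{S6}$$

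**Proof of Proposition 1(i):** Write $e=e_2$ and identify a reputation with its goodness $p\in[e,1-e]$. The maps are those of [5]:

| Norm | After cooperation | After defection |
|---|---|---|
| SS | $1-e$ | $1-e-(1-2e)p$ |
| SH | $e+(1-2e)p$ | $e$ |

For both norms, (S6) gives $A(p)=b(1-2e)p-c$. Each action has probability at least $e$, and one map is constant. The stationary law therefore gives positive mass to exactly the following points, for $j\ge0$:

$$\text{SS: }\ p_j=\frac{1+(-1)^j(1-2e)^{j+1}}2,\qquad \text{SH: }\ p_j=\frac{1-(1-2e)^{j+1}}2 .$$

Let $\chi(p)=1-e$ if $A(p)>0$, and $\chi(p)=e$ otherwise. When $k$ notes are available, the mutant computes their corrected mean $\hat p$ and intends a good verdict exactly when $A(\hat p)>0$. After the verdict error, it is good with probability $\chi(\hat p)$. At other times she acts as a resident. By Lemma 1 her advantage is

$$2^{-k}\,\mathrm E[(\chi(\hat p)-p)A(p)].$$

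By the law of large numbers and bounded convergence, the expectation tends to $\mathrm E[(\chi(p)-p)A(p)]$. This integrand is nonnegative. It is positive at each $p_j$ with $j\ge1$ and $A(p_j)\neq0$. These points are distinct, and $A$ has only one zero. A sufficiently large $k$ therefore gives invasion. ∎

**Proof of Proposition 1(ii):** The extra bit is cleared when its subject donates. Each later receipt sets it with probability $\rho=e+(1-2e)p$. There have been $n$ such receipts with probability $2^{-(n+1)}$, so the bit is set with probability

$$1-\sum_{n\ge0}2^{-(n+1)}(1-\rho)^n=\frac{\rho}{1+\rho}.$$

Given $p$, the bit is independent of the mutant's SS label. Lemma 1 gives the advantage

$$\sum_{j\ge0}\pi_j\,(1-p_j)\,\frac{\rho_j}{1+\rho_j}\,A(p_j), \tag{S7}$$

where the masses satisfy $\pi_{j+1}=(1-p_j)\pi_j$.

We have $\pi_1=e\pi_0$, $\pi_2\le\pi_1$ and $\pi_3\le3e\pi_2$. Since $p_j>1/2$ for even $j$, also $\sum_{j\ge3}\pi_j\le4\pi_3\le12e^2$. In particular, $\pi_0=1-O(e)$.

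The term $j=0$ in (S7) is $(b-c)e/2+O(e^2)$. The terms $j=1,2$ are $O(e^2)$, because $\rho_1=O(e)$ and $1-p_2=O(e)$. The remainder is $O(e^2)$ as well. ∎

The same masses give $\mathrm E[(1-p)A(p)]=(b-2c)e+O(e^2)$ for an unconditional cooperator, in agreement with [6, 7].

**Proof of Proposition 2:** In case (b), $A(X)=0$ almost surely, since otherwise Case 1 of Section S4 would give a mutant earning more than $u$. Let $W$ be the linear span of the support of $\Phi$. By (S6) and linearity, every reputation $X\in W$ satisfies

$$b\,h(T_aX)=b\,h(T_0X)+ca\qquad(a=0,1). \tag{S8}$$

By (N), both actions have positive probability toward almost every $X$. Thus $T_0X$ and $T_1X$ lie in the support for almost every $X$, and $T_aW\subseteq W$. After the defectors are introduced, all reputations stay in the closed set $W$, and so does the support of any limiting law.

In such a stationary state, a type with cooperation rate $a'$ earns, by (S8),

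$$(1-\delta)\big(b\,\mathrm Eh(T_0X)+ca'\big)+\delta be_1-ca'=\text{constant}-\delta ca'.$$

Taking $a'=e_1$ and $a'=\bar a$ gives the result. ∎

## S6 Construction of the relay norm and proof of Theorem 2

In this section cooperation is $+1$ and defection is $-1$. Choose an integer $L$ and a number $\eta$ such that

$$\ell=\frac L{L+1},\qquad \kappa=\frac{c}{\ell\, b(1-2e_1)(1-2e_3)}<1,\qquad 0<\eta\le\frac{1-\kappa}2 .$$

Attach to each interaction the number $\omega=\exp(-2\tau)$, where $\tau$ is the time since the donor's previous interaction in either role. Everybody knows this number. It is uniform on $(0,1)$ and independent of the order of the donor's donations and receipts.

**Labels:** An observer's label of an individual is a stack of at most $L$ entries. Each entry is a list of pairs $(y,\omega)$, where $y$ is an action as she perceived it. At each interaction she does the following.

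1. She removes the top entry of the recipient's stack, or takes the empty list if there is none.
2. She appends the present pair $(y,\omega)$.
3. She puts the result on top of the donor's stack, discarding the bottom entry if there are now $L+1$.

The interactions recorded in one entry form a *chain*. Observers may disagree about the actions in a chain, but they agree on its interactions and their numbers $\omega$.

The height of a stack is a symmetric random walk on $\{0,\dots,L\}$ with holding at the ends, so its stationary law is uniform. Each donation starts a new chain with probability $1/(L+1)$, and every chain therefore has a finite past.

The number of entries above a new entry is a symmetric random walk started at 0. The entry is answered if this walk reaches $-1$ before $L$. This happens with probability $\ell$, independently of the past and of all actions.

**Action rule:** The $n$th donor of a chain intends $f_n(y)$, where $y\in\{\pm1\}^{n-1}$ is her own perception of its earlier actions. The function $f_n$ depends on the public numbers $\omega_1,\dots,\omega_n$. We define it by induction, starting from $f_1=+1$.

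Suppose that $f_1,\dots,f_n$ are defined. Let $P_n(\mathbf a)$ be the law of the first $n-1$ realized actions, given the public numbers. It is positive everywhere, because $e_1>0$. Let $\Lambda(y\mid\mathbf a)$ be the probability of perceiving $y$. The matrix $\Lambda$ is a tensor power of a $2\times2$ matrix with determinant $1-2e_3$, so it is invertible.

The joint law of two new observers' perceptions is

$$J_n(y,y')=\sum_{\mathbf a}P_n(\mathbf a)\Lambda(y\mid\mathbf a)\Lambda(y'\mid\mathbf a).$$

Thus $J_n=\Lambda\,\mathrm{diag}(P_n)\,\Lambda^{\mathsf T}$ is invertible. For $n=1$ it is the number 1. Regard $f_n$ as a vector and put

$$U_n=\frac{J_n^{-1}f_n}{\|J_n^{-1}f_n\|_\infty},\qquad F_n(y,y_n)=1-\eta-\kappa\,\frac{1-y_n}2+\eta\,y_nU_n(y). \tag{S9}$$

Then $0\le1-2\eta-\kappa\le F_n\le1$. Define $f_{n+1}(y,y_n)=+1$ if $\omega_{n+1}<F_n(y,y_n)$, and $-1$ otherwise. This completes the norm.

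**Optimality at every history:** Consider a mutant who is the $n$th donor of a chain and has perceived $y$. In the infinite population she has not appeared in this chain before. Every resident's action depends only on perceptions within its own chain. Given the meeting history, the mutant's other observations therefore carry no information about the actions of this chain.

Her present action affects just one later action toward herself, namely that of the donor who answers her entry. That donor exists with probability $\ell$ and brings an independent uniform $\omega_{n+1}$.

Let his perceptions be $(y',y_n')$. Given the mutant's information, $y'$ has law $J_n(y,\cdot)/\Pr(y)$. Given also her realized action $a_n$, the bit $y_n'$ is independent of $y'$ and has mean $(1-2e_3)a_n$. He helps her with probability

$$e_1+(1-2e_1)\,\mathrm EF_n(y',y_n').$$

By (S9) and the choice of $\kappa$, her net gain from realized cooperation over realized defection is

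$$
\begin{aligned}
D&=\ell\,b(1-2e_1)(1-2e_3)\big(\kappa+2\eta\,\mathrm E[U_n(y')\mid y]\big)-c\\
&=\frac{2\eta c}{\kappa}\,\frac{(J_nU_n)(y)}{\Pr(y)}
=\frac{2\eta c}{\kappa\,\Pr(y)\,\|J_n^{-1}f_n\|_\infty}\;f_n(y).
\end{aligned}\tag{S10}
$$

Hence $D$ is nonzero and has the sign of $f_n(y)$. Intending the other action loses $(1-2e_1)|D|>0$.

The mutant's different donations belong to different chains, so these losses add. At most $L$ of her entries are pending at any time, so pending entries do not affect long-run averages. The law of $|D|$ is the same at each donation, does not depend on her strategy, and has no atom at zero. For every $\gamma>0$,

$$\mathrm E\big[|D|\,\mathbf 1\{\text{she deviates}\}\big]\ge\gamma\big(\Pr(\text{she deviates})-\Pr(|D|<\gamma)\big).$$

If she deviates with long-run frequency $\zeta>0$, choose $\gamma$ with $\Pr(|D|<\gamma)\le\zeta/2$. She then loses at least $(1-2e_1)\gamma\zeta/2$ per donation. This proves (i).

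**Level of cooperation:** Let $d_n$ be the probability that the $n$th action of a chain is a defection. Positions in chains depend only on the order of donations and receipts, so they are independent of the errors and the numbers $\omega$.

We have $d_1=e_1$ and $1-F_n\le2\eta+\kappa\mathbf 1\{y_n=-1\}$. Therefore

$$d_{n+1}\le e_1+(1-2e_1)\big[2\eta+\kappa\big(e_3+(1-2e_3)d_n\big)\big]\le e_1+e_3+2\eta+\frac{c}{\ell b}\,d_n .$$

Since $c/(\ell b)\le\kappa<1$, induction gives

$$d_n\le\frac{e_1+e_3+2\eta}{1-c/(\ell b)}\qquad\text{for all }n.$$

The defection rate of the population is an average of the $d_n$. Taking $L$ large and then $\eta$ small proves (ii). ∎
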